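\documentclass[10pt,final,conference,letterpaper]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\Hent}{\boldsymbol{H}_M^{\mathrm{ent}}}
\newcommand{\Hlim}{\boldsymbol{H}_{M\downarrow\mathbb{N}}}

\title{On the Two Limits of the Projection Method for Non-Shannon-Type Information Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2008, Xu, Wang and Sun described two procedures that derive non-Shannon-type information inequalities by copying one random variable at a time and projecting.
The first adds more and more auxiliary variables.
The second keeps their number fixed and reuses the inequalities found in earlier rounds.
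This work shows that the two procedures have different limits once the number of original variables exceeds a constant, which we do not estimate.
A single implication among independence and functional dependence relations holds in the first limit and fails in the second, for every fixed number of auxiliary variables.
It yields an infinite sequence of unconditional inequalities, all derivable by the first procedure, of which the second implies only finitely many.
\end{abstract}

\section{Introduction}
\label{sec_intr}

Let $M=\{1,\dots,m\}$.
The entropy function of a discrete random vector $(\xi_i)_{i\in M}$ with finite entropies assigns to each $I\subseteq M$ the joint entropy $H(\xi_I)$.
Denote the set of these functions by $\Hent$.
It lies in the polyhedral cone $\bH_M$ of polymatroids, that is, of normalized, nondecreasing and submodular set functions.
A linear inequality that holds on $\Hent$ but not on $\bH_M$ is of non-Shannon type.

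Zhang and Yeung \cite{ZY98} obtained the first such inequality by adjoining conditionally independent copies of the given variables.
Further ones followed in \cite{MMRV02,DFZ06}, and Mat\'{u}\v{s} \cite{Mat07} proved that no finite list suffices when $m\geq4$.
Xu, Wang and Sun \cite{XWS08} turned the technique into a computation.
One adds $n-m$ copies, imposes the Shannon-type inequalities on all $n$ variables, and projects back to $M$.
They proposed two ways to continue.
The first lets $n$ grow, and leads to a cone $\Hlim$.
The second fixes $n$ and imposes, in each round, all substituted forms of the $m$-variable inequalities already known.
A round is then a map $\sigma_n$ on cones, and iterating it leads to a cone $\sigma_n^\infty(\bH_M)$.

The second procedure is attractive because the dimension of the computation stays fixed.
It produced the infinite sequence of \cite{XWS08}, and the inference rules of \cite{DFZ11} are used in a similar way.
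Reuse of known inequalities can always be replaced by further copying \cite{GR19,Csi25}.
We ask about the converse: \emph{given $m$, is there an $n$ for which the iteration reaches everything that adding variables does?}
In \cite{XWS08} each limit is compared with $cl(\Hent)$, but we know of no work that asks whether they equal each other.

The closest results concern undecidability.
Conditional independence implication is undecidable \cite{Li23,KY22}.
Yashfe \cite{Yas25} proved the same for membership in $cl(\Hent)$, and Chen \cite{Che26} showed that linear images of this cone encode arbitrary computations for a fixed $m$.
These results do not separate the two limits, each of which is cut out by a recursively enumerable (r.e.) list of inequalities.

This work answers the question negatively for all $m$ beyond a constant $m_0$.
We give one implication among independence and functional dependence relations on $m_0$ variables that holds on $\Hlim$ and fails on $\sigma_n^\infty(\bH_M)$ for all $n>m\geq m_0$.
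Hence no bound on the number of variables handled at once suffices to derive all the $m_0$-variable inequalities of the projection method.
As in \cite{XWS08}, each copy step creates one new variable, and the proof needs this restriction.
Its main point is that such a step can be imitated inside a fixed vector space, so that survival through infinitely many rounds has finite certificates.

\section{Copy Schemes and Their Projections}
\label{sec_copy}

This section defines the two limits and proves the easy inclusion between them.

For a polymatroid $h$, we write unions by juxtaposition and put
\begin{align*}
h(A|C)&=h(AC)-h(C),\\
h(A;B|C)&=h(A|C)-h(A|BC),
\end{align*}
omitting $C$ when it is empty.
We say that $B$ determines $A$, and write $A\leq B$, if $h(A|B)=0$.
We write $A\equiv B$ if $A\leq B\leq A$.
Sets are independent if the rank of their union is the sum of their ranks.
Submodularity gives
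\begin{equation}
\label{eq:common}
h(Q|C)\leq h(A;B|C)\quad\text{if } Q\leq A \text{ and } Q\leq B.
\end{equation}
A vector $\mu$ indexed by the ground set is identified with the set function $\mu(A)=\sum_{i\in A}\mu_i$.

A \emph{step} on a ground set $N'$ is a pair $(K,I)$ of disjoint subsets of $N'$.
It adds one element $v$ and the equalities
\begin{equation}
\label{eq:step}
\begin{aligned}
h(vI_1)&=h(KI_1)\quad\text{for all } I_1\subseteq I,\\
h(v|N')&=h(v|I).
\end{aligned}
\end{equation}
These hold when $\xi_v$ is a copy of $\xi_K$ over $\xi_I$ \cite{ZY98,DFZ06}.
A \emph{scheme} is a finite sequence of steps.
If it leads from $M$ to $N=\{1,\dots,n\}$, its equalities define a subspace $C_N$.
Let $\pi$ denote restriction to the subsets of $M$.

Call a polymatroid \emph{extendable} if, for every scheme, it has a polymatroid extension satisfying the equalities of that scheme.
The first limit is the set of extendable polymatroids on $M$,
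\[
\Hlim=\bigcap_{n>m}\ \bigcap_{C_N}\pi(\bH_N\cap C_N).
\]
It contains $cl(\Hent)$.

A \emph{substitution} of a polymatroid $g$ is a function
\[
I\mapsto g(A_I|Z),\qquad A_I=\textstyle\bigcup_{i\in I}A_i,\quad I\subseteq M,
\]
where $A_1,\dots,A_m,Z$ are arbitrary subsets of its ground set.
For a cone $P\subseteq\bH_M$, let $P^{[N]}$ consist of the $g\in\bH_N$ whose substitutions all lie in $P$.
The second limit is given by
\begin{align*}
\sigma_n(P)&=\bigcap_{C_N}\pi(P^{[N]}\cap C_N),\\
\sigma_n^\infty(\bH_M)&=\bigcap_{k\geq0}\sigma_n^k(\bH_M).
\end{align*}

A scheme is \emph{simple} if $|K|=1$ in every step.
A polymatroid is \emph{simply extendable} if it extends along every simple scheme.
Only simple schemes are used in \cite{XWS08}.
Our separation does not depend on this choice, since we prove the implication with simple schemes and allow all schemes in $\sigma_n$.

\begin{lem}
\label{lem_compact}
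An extendable polymatroid has an extendable extension along every scheme.
The same holds for simply extendable polymatroids and simple schemes.
\end{lem}

\begin{IEEEproof}
Fix the polymatroid and a scheme $\Sigma$.
For a scheme $\Sigma'$ that continues $\Sigma$, the extensions along $\Sigma$ that extend further along $\Sigma'$ form a nonempty compact polytope.
Finitely many continuations can be run one after another on separate new elements, so finitely many of these polytopes always meet.
Hence all of them meet.
\end{IEEEproof}

The following is a form of the observation in \cite{GR19,Csi25} mentioned above.

\begin{pro}
\label{pro_incl}
The cones $\sigma_n^\infty(\bH_M)$ are nonincreasing in $n$, and their intersection is $\Hlim$.
\end{pro}

\begin{IEEEproof}
We have $\sigma_{n+1}(P)\subseteq\sigma_n(P)$, and $\sigma_n$ is monotone in $P$.
This gives the first claim.
The first rounds alone show that the intersection lies in $\Hlim$.

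For the converse, we check that a substitution of an extendable $g$ is extendable.
To realize a step $(K,I)$ for the substitution, put $I^+=A_I\cup Z$.
Apply the step $(A_K\setminus I^+,I^+)$ to $g$ by Lemma~\ref{lem_compact}, and call the new element $v^+$.
Then $A_v=\{v^+\}\cup(A_K\cap I^+)$ satisfies (\ref{eq:step}) conditionally on $Z$, and the construction can be repeated.
Lemma~\ref{lem_compact} and induction on $k$ now give $\Hlim\subseteq\sigma_n^k(\bH_M)$.
\end{IEEEproof}

\section{Theoretical Background}
\label{sec_thm}

We prepare a way to carry out computations in a group by simple copy steps.

\subsection{Extraction of Common Information}

For almost entropic polymatroids, the conclusion of the next lemma is known from the Ahlswede--K\"{o}rner lemma, see \cite{MMRV02} and \cite[Theorem 15]{Yas25}.
Its relation to copying is studied in \cite{Kac13}.
Here only simple steps are available.
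A copy then carries private noise, which later steps could reveal.
We prevent this by making every copy twice.

\begin{lem}
\label{lem_meet}
A simply extendable $h\in\bH_M$ extends to a polymatroid $h^*$ on the finite subsets of a countable set $\Omega$ with the following property.
Let $z\in M$, and let $A,B\subseteq\Omega\setminus\{z\}$ be finite sets with
\begin{equation}
\label{eq:three}
h^*(A;B|z)=h^*(A;z|B)=h^*(B;z|A)=0.
\end{equation}
Then some $w\in\Omega$ is determined by each of $A$, $B$, $z$ and has $h^*(w)=h^*(A;B)$.
\end{lem}

\begin{IEEEproof}
We add elements in pairs, called twins.
On the current ground set $N'$ we maintain a simply extendable polymatroid $g=h^*+\mu$.
Here $h^*$ is a polymatroid in which twins determine each other, and $\mu\geq0$ vanishes on $M$.
Initially $g=h^*=h$.
It suffices to treat one triple $(A,B,z)$ without changing old values, since countably many triples can be treated in turn.

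We may assume that $A$ and $B$ are closed under taking twins.
Put $I=A\cup B$.
By Lemma~\ref{lem_compact}, apply the step $(\{z\},I)$ to $g$ twice, obtaining $w$ and $w'$.
Set $\mu_w=\mu_{w'}=g(z|I)$, and define $h^*=g-\mu$ on $N''=N'ww'$.

The function $h^*$ is submodular.
It is nondecreasing if $g(p|N''\setminus p)\geq\mu_p$ for every $p$.
This is trivial for $p\in M$.
For $p\in\{w,w'\}$ it follows from
\[
g(ww'|N')=2\mu_w,\qquad g(w|N')=g(w'|N')=\mu_w.
\]
Let $p\in N'\setminus M$.
Then $I\setminus p\equiv I$ in $h^*$.
As $\mu_z=0$, this gives $g(z|I\setminus p)=\mu_w$, and so
\[
2\mu_w\leq g(ww'|N'\setminus p)\leq 2g(z|I\setminus p)=2\mu_w.
\]
Therefore $g(p|N''\setminus p)=g(p|N'\setminus p)\geq\mu_p$.

For $I_1\subseteq I$, the equalities (\ref{eq:step}) give
\[
h^*(w|I_1)=h^*(z|I_1)-h^*(z|I).
\]
By (\ref{eq:three}) we get $w\leq A$, $w\leq B$ and
\[
h^*(w)=h^*(z;AB)=h^*(z;A)=h^*(A;B).
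\]
The same holds for $w'$.
Finally, (\ref{eq:common}) gives $h^*(w|z)=0$ and $h^*(ww')\leq h^*(A;B)$.
The latter shows that $w\equiv w'$.
\end{IEEEproof}

\subsection{A Group and a Division Ring}

Let $W_0,W_1,\dots$ be a standard enumeration of the r.e.\ subsets of $\mathbb{N}_0=\{0,1,\dots\}$.
The next lemma combines classical constructions of Higman \cite{Hig61} and Mihailova \cite{Mih58}.

\begin{lem}
\label{lem_group}
There are a finitely generated free group $F$, a finitely generated subgroup $\Lambda$ of $G=F\times F$, and elements $\alpha,\beta,\gamma\in G$ such that, for all $e,i\in\mathbb{N}_0$,
\[
\alpha^{-i}\beta^{-e}\gamma\beta^{e}\alpha^{i}\in\Lambda\iff i\in W_e.
\]
\end{lem}

\begin{IEEEproof}
In the free group on $a,b,c$, the words $w_{e,i}=a^{-i}b^{-e}cb^ea^i$ are conjugates of $c$ by distinct words in $a,b$.
Hence they freely generate a subgroup.
Amalgamate this free group with a primed copy by the relations $w_{e,i}=w'_{e,i}$ for $i\in W_e$.
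The two factors meet exactly in the amalgamated subgroup, so $w_{e,i}\neq w'_{e,i}$ for $i\notin W_e$.

By Higman's theorem, a finitely generated group with an r.e.\ set of relations embeds in a finitely presented group \cite{Hig61}.
Embed the amalgam in such a group, written as a quotient of $F$.
Let $\Lambda$ consist of the pairs whose entries are equal in the quotient.
It is generated by the pairs $(x,x)$ for the generators $x$ and the pairs $(x,1)$ for the relators $x$.
Take for $\alpha,\beta,\gamma$ pairs representing $(a,a')$, $(b,b')$, $(c,c')$.
\end{IEEEproof}

We fix these objects and a finite generating set of $\Lambda$.
The transfer of word problems to division rings, used next, goes back to Macintyre \cite{Mac73}.

\begin{lem}
\label{lem_ring}
For some division ring $\mathbb{D}$, the group $G$ acts linearly on the right vector space $\mathbb{D}^2$ so that $\Lambda$ is the stabilizer of a one-dimensional subspace $\ell$.
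\end{lem}

\begin{IEEEproof}
Let $\Bbbk$ be the field of rational functions over $\mathbb{Q}$ in indeterminates $y_{t\Lambda}$, one for each left coset.
The group $G$ acts on $\Bbbk$ by permuting them.
Free groups have total orders invariant under multiplication on both sides, and hence so does $G$.
For such a group, the Mal'cev--Neumann theorem \cite[(14.21)]{Lam01} states that the series $\sum_{t\in G}\lambda_tt$ with $\lambda_t\in\Bbbk$ and well-ordered support, multiplied by the rule $t\lambda=t(\lambda)t$, form a division ring $\mathbb{D}$.

Let $G$ act on $\mathbb{D}^2$ by left multiplication, and put $\ell=(1,y_\Lambda)\mathbb{D}$.
Then $t\ell=(1,y_{t\Lambda})\mathbb{D}$, which equals $\ell$ exactly when $t\in\Lambda$.
\end{IEEEproof}

\subsection{Group Action from a Frame}

Let $\Gamma$ be the direct product of $G$ with a free group on two generators $\phi,\psi$.
Thus $\Gamma$ is a product of three free groups.
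Let $T\subseteq\Gamma$ be a ball of radius at least $2$ about $1$, for word length in the standard generators.

We use a frame in the sense of von Neumann \cite{vN60}.
Similar configurations appear as partial Dowling geometries in \cite{KY22,Yas25}.
Throughout, $(i,j,l)$ runs over the permutations of $(1,2,3)$.
The frame has elements $E_i$ and $t_{ij}$ for $t\in T$, subject to these conditions.
\begin{enumerate}
\item[C1.] $E_1,E_2,E_3$ are independent.
\item[C2.] Any two of $E_i,E_j,t_{ij}$ are independent and determine the third.
\item[C3.] $t_{ij}\leq\{t'_{jl},t''_{il}\}$ whenever $t,t',t''\in T$ and $t''=t't$.
\end{enumerate}
By C2, all these elements have the same rank $r$.

Suppose that a simply extendable $h$ contains a frame with $r>0$, and take $h^*$ from Lemma~\ref{lem_meet}.
For finite sets $S\leq E_i$ and $S'\leq E_j$, say that $t_{ij}$ \emph{links} $S$ to $S'$ if $St_{ij}\equiv S't_{ij}$.
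By C2, linked sets have equal rank.
Also, $S'$ is unique up to $\equiv$, because the union of two choices is again a choice and so has the same rank.

A \emph{triple} is a family $S=(S_1,S_2,S_3)$ of finite sets $S_i\leq E_i$, taken up to $\equiv$, in which $1_{ij}$ links $S_i$ to $S_j$ for all $i\neq j$.
It is determined by $S_1$.
Its rank is $h^*(S)=h^*(S_1)$.
The join $S\vee S'$ is the componentwise union, which is again a triple.

\begin{lem}
\label{lem_action}
The group $\Gamma$ acts on triples, preserving joins and ranks, so that $t_{ij}$ links $S_i$ to $(tS)_j$ for all $t\in T$.
\end{lem}

\begin{IEEEproof}
We first prove a claim.
\emph{Let $t,t',t''\in T$ with $t''=t't$, and let $t_{ij}$ link a set $R$ to a set $R'$.
Then there is $w\leq E_l$ such that $t''_{il}$ links $R$ to $w$ and $t'_{jl}$ links $R'$ to $w$.}

Put $p=h^*(R)$, $A=Rt''_{il}$, $B=R't'_{jl}$ and $z=E_l$.
Since $r>0$, we have $z\notin A\cup B$.
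The elements $E_i,t''_{il},t'_{jl}$ determine $E_1E_2E_3$, so they are independent.
By C3, $AB\equiv Rt''_{il}t'_{jl}$.
Thus
\begin{align*}
h^*(A)=h^*(B)&=p+r, & h^*(AB)&=p+2r,\\
h^*(Az)=h^*(Bz)&=2r, & h^*(ABz)&=3r.
\end{align*}
These values give (\ref{eq:three}) and $h^*(A;B)=p$.
Take $w$ from Lemma~\ref{lem_meet}.
Then $wt''_{il}\leq A$, and both sides have rank $p+r$, so $wt''_{il}\equiv A$.
Likewise $wt'_{jl}\equiv B$, which proves the claim.

Now let $S$ be a triple and $t\in T$.
The claim for $(1,t,t)$ gives a set $(tS)_l$ to which $t_{il}$ links $S_i$ and $t_{jl}$ links $S_j$.
The claim for $(t,1,t)$ and uniqueness show that $1_{jl}$ links $(tS)_j$ to $(tS)_l$.
So $tS$ is a triple.
The map $S\mapsto tS$ preserves joins and ranks, and $1S=S$.
The claim for $(t,t',t't)$ and uniqueness give $t'(tS)=(t't)S$ whenever $t,t',t't\in T$.

It follows that the standard generators act bijectively, and that generators from different factors commute.
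They therefore define an action of $\Gamma$.
By induction on word length, it agrees with the maps constructed for $t\in T$.
\end{IEEEproof}

\section{Certification Algorithm}
\label{sec_alg}

Membership in $\sigma_n^\infty(\bH_M)$ is a condition on infinitely many rounds.
We give a sufficient condition that a finite search can confirm.
It resembles a winning strategy in a pebble game \cite{KV95}.

\begin{defi}
An \emph{$(m,n)$-certificate} is a finite set $\mathcal{F}$ of integer polymatroids on $M$ with the following property.
For each $h\in\mathcal{F}$ and each scheme from $M$ to $N$, there are an integer polymatroid $g$ on $N$ and a vector $\mu\in\mathbb{N}_0^N$ vanishing on $M$ such that $\pi(g)=h$, $g+\mu\in C_N$, and every substitution of $g$ lies in $\mathcal{F}$.
\end{defi}

There are finitely many schemes from $M$ to $N$.
So an algorithm can list all certificates, for all $m$ and $n$, by running through the finite sets $\mathcal{F}$ together with the choices of $g$ and $\mu$.

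\begin{lem}
\label{lem_sound}
Every $(m,n)$-certificate is contained in $\sigma_n^\infty(\bH_M)$.
\end{lem}

\begin{IEEEproof}
Suppose that $\mathcal{F}\subseteq P=\sigma_n^k(\bH_M)$, which is true for $k=0$.
The set $P$ is a convex cone, and it contains $\Hent$ by Proposition~\ref{pro_incl}.
A substitution of $g+\mu$ is the sum of a member of $\mathcal{F}$ and a function $I\mapsto\mu(A_I\setminus Z)$.
The latter is the entropy function of a family of sets of independent bits.
Hence $g+\mu\in P^{[N]}\cap C_N$, and so $\mathcal{F}\subseteq\sigma_n(P)$.
\end{IEEEproof}

\begin{lem}
\label{lem_complete}
Let $L_1,\dots,L_m$ be subspaces of a finite-dimensional vector space over a division ring, and write $L_I=\sum_{i\in I}L_i$.
For every $n>m$, the rank function $I\mapsto\dim L_I$ belongs to an $(m,n)$-certificate.
\end{lem}

\begin{IEEEproof}
Let $d$ be the dimension of the space.
Let $\mathcal{F}$ be the set of rank functions of all $m$-tuples of subspaces, in spaces of dimension at most $d$ over the same division ring.
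Its members take values in $\{0,\dots,d\}$, so it is finite.

Given such a tuple and a scheme, answer each step $(K,I)$ by
\[
L_v=L_K\cap L_I,\qquad \mu_v=\mu(K)+\dim L_K-\dim L_v.
\]
Let $g$ be the rank function of $L_1,\dots,L_n$.
For $I_1\subseteq I$ we have $L_v\cap L_{I_1}=L_K\cap L_{I_1}$, so
\[
g(KI_1)-g(vI_1)=g(K)-g(v).
\]
This is the first line of (\ref{eq:step}) for $g+\mu$.
In the second line both sides equal $\mu_v$, since $L_v\subseteq L_I$.
Finally, a substitution of $g$ is the rank function of $m$ subspaces of the quotient by $L_Z$, so it lies in $\mathcal{F}$.
\end{IEEEproof}

Note that the algorithm never computes in the division ring.
It inspects only integer vectors.

\section{Information Inequalities That Separate the Two Limits}
\label{sec_res}

We attach a system of conditions to each index $e\in\mathbb{N}_0$.
Put
\[
\tau=\beta^{-e}\gamma\beta^e,\qquad \tau_k=\alpha^{-k}\tau\alpha^k,
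\]
so that $\tau_k\in\Lambda$ exactly when $k\in W_e$.
Let $T$ be the smallest ball of radius at least $2$ that contains $\tau$, $\alpha\psi$ and the fixed generators of $\Lambda$.

The variables are those of the frame, together with $U_i^t,V_i^t,X_i^t,Y_i^t$ for $t\in T$ and $i=1,2,3$.
We omit a lower or upper index equal to $1$ when convenient.
Besides C1--C3, we impose the following.
\begin{enumerate}
\item[C4.] $S_i^t\leq E_i$ and $S_i^1t_{ij}\equiv S_j^tt_{ij}$, for $S\in\{U,V,X,Y\}$ and $t\in T$.
\item[C5.] $U^t\equiv U$ and $V^t\equiv V$ for $t\in T\cap G$, and $Y^t\equiv Y$ for the fixed generators $t$ of $\Lambda$.
\item[C6.] $X\leq V$, and $U,V,V^\phi$ are independent.
\item[C7.] $UXX^\phi\equiv UYX^{\alpha\psi}$.
\end{enumerate}
Number the variables $1,\dots,m_e$.
Each condition says that some conditional entropies or mutual informations vanish.
Let $\delta_e(h)$ be the sum of all these quantities, and let
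\[
q_e(h)=h(X^\tau|X).
\]
The word problem of $\Gamma$ is solvable, so $m_e$, $\delta_e$ and $q_e$ are computable from $e$.

\begin{thm}
\label{thm_main}
There is an index $e$ such that, with $m_0=m_e$, the following hold for all $n>m\geq m_0$.
\begin{enumerate}
\item Every simply extendable $h\in\bH_M$ with $\delta_e(h)=0$ has $q_e(h)=0$.
\item Some integer vector $h\in\sigma_n^\infty(\bH_M)$ has $\delta_e(h)=0$ and $q_e(h)\geq1$.
\end{enumerate}
In particular, $\Hlim\subsetneq\sigma_n^\infty(\bH_M)$.
\end{thm}

We examine each procedure for an arbitrary index, and then choose $e$.

\subsection{The Limit of Adding Random Variables}

Condition C7 places two independent copies of $X$ on one side and a single shifted copy on the other.
Any failure of invariance must therefore double with each shift.
Amplification by doubling is also used in \cite{Che26}.

\begin{pro}
\label{pro_upper}
Let $W_e=\mathbb{N}_0$ and $m\geq m_e$.
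If $h\in\bH_M$ is simply extendable and $\delta_e(h)=0$, then $q_e(h)=0$.
\end{pro}

\begin{IEEEproof}
If $r=0$, then $q_e(h)=0$ by C4.
Otherwise apply Lemma~\ref{lem_action}.
By C4, each letter $S\in\{U,V,X,Y\}$ defines a triple $(S_1^1,S_2^1,S_3^1)$, again denoted by $S$, and $(tS)_j\equiv S_j^t$ for $t\in T$.
By C5, $G$ fixes $U$ and $V$, and $\Lambda$ fixes $Y$.

For a triple $S$ and $t\in G$, put
\[
\rho(S,t)=h^*(S\vee tS)-h^*(S).
\]
Submodularity gives $\rho(S\vee S',t)\leq\rho(S,t)+\rho(S',t)$.

Let $Z=U\vee X\vee\phi X$.
Since $\phi$ commutes with $t$,
\[
Z\vee tZ=U\vee(X\vee tX)\vee\phi(X\vee tX).
\]
The three terms are determined by $U$, $V$ and $\phi V$ respectively, so they are independent by C6.
The same is true of the three terms of $Z$.
Hence $\rho(Z,t)=2\rho(X,t)$.

By C7 we also have $Z=U\vee Y\vee\alpha\psi X$.
The action preserves ranks and $\psi$ commutes with $G$, so $\rho(\alpha\psi X,t)=\rho(X,\alpha^{-1}t\alpha)$.
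As $\rho(U,t)=0$, we obtain
\[
2\rho(X,t)\leq\rho(Y,t)+\rho(X,\alpha^{-1}t\alpha).
\]
Every $\tau_k$ lies in $\Lambda$, so $\rho(Y,\tau_k)=0$ and $2\rho(X,\tau_k)\leq\rho(X,\tau_{k+1})$.
Therefore
\[
2^kq_e(h)=2^k\rho(X,\tau_0)\leq\rho(X,\tau_k)\leq h^*(X)
\]
for all $k$, and $q_e(h)=0$.
\end{IEEEproof}

\subsection{The Limit of Improving the Outer Bound}

\begin{pro}
\label{pro_model}
If $W_e\neq\mathbb{N}_0$, then some $m_e$ subspaces of a finite-dimensional space over $\mathbb{D}$ have a rank function $h$ with $\delta_e(h)=0$ and $q_e(h)\geq1$.
\end{pro}

\begin{IEEEproof}
Choose $d\geq1$ with $d-1\notin W_e$.
Let $B$ be the set of binary strings of length at most $d$.
Let $B_0$ and $B_1$ consist of those beginning with $0$ and with $1$.
Put $\mathcal{E}=\bigoplus_{b\in B}\mathbb{D}^2$, and let $G$ act on every summand as in Lemma~\ref{lem_ring}.

Let $\phi$ permute the summands by changing the first bit of each nonempty string.
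Let $\psi$ act by any permutation of the summands that sends $0b$ to $b$ whenever $|b|<d$.
Both commute with $G$, so $\Gamma$ acts on $\mathcal{E}$.

For $A\subseteq B$, let $[A]$ be the sum over $b\in A$ of the subspace $\alpha^{d-|b|}\ell$ of the summand $b$.
Let $U$ be the summand of the empty string, and $V$ the sum of the summands in $B_0$.
Put
\[
X=[B_0],\qquad Y=[\{b:|b|=d\}].
\]
Then $G$ fixes $U$ and $V$, and $\Lambda$ fixes $Y$.
Also $X\subseteq V$, and $U,V,\phi V$ are independent.
Since $\phi X=[B_1]$ and $\alpha\psi X=[\{b:|b|<d\}]$, we have
\[
U+X+\phi X=U+[B]=U+Y+\alpha\psi X.
\]

Now work in $\mathcal{E}^3$, and write $x^{(i)}$ for $x\in\mathcal{E}$ placed in the $i$th coordinate.
Define
\begin{gather*}
E_i=\mathcal{E}^{(i)},\qquad S_i^t=(tS)^{(i)},\\
t_{ij}=\{x^{(i)}-(tx)^{(j)}:x\in\mathcal{E}\}.
\end{gather*}
Conditions C1, C2 and C4 are immediate, and C5--C7 were just checked.
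Condition C3 holds because $x^{(i)}-(tx)^{(j)}$ is the difference of $x^{(i)}-(t'tx)^{(l)}$ and $(tx)^{(j)}-(t'tx)^{(l)}$.

Finally, $X$ meets the summand $b=0$ in $\alpha^{d-1}\ell$.
This subspace is moved by $\tau$, because $\tau_{d-1}\notin\Lambda$.
Hence $q_e(h)\geq1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_main}]
Let $\mathcal{R}(e,k)$ be the following statement: for every pair $(m,n)$ with $m_e\leq m<n\leq k$, some $(m,n)$-certificate contains a vector $h$ with $\delta_e(h)=0$ and $q_e(h)\geq1$.
By Section~\ref{sec_alg}, $\mathcal{R}$ is an r.e.\ relation.
For any such relation, Kleene's recursion theorem \cite[Ch.~11]{Rog67} gives an index $e$ with
\[
W_e=\{k:\mathcal{R}(e,k)\}.
\]

Suppose that $W_e\neq\mathbb{N}_0$.
Take the subspaces of Proposition~\ref{pro_model}, and append zero subspaces to reach any $m\geq m_e$.
Lemma~\ref{lem_complete} then shows that $\mathcal{R}(e,k)$ holds for every $k$.
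This means $W_e=\mathbb{N}_0$, a contradiction.

So $W_e=\mathbb{N}_0$, and Proposition~\ref{pro_upper} gives part 1.
Moreover $\mathcal{R}(e,k)$ holds for every $k$, and Lemma~\ref{lem_sound} gives part 2.
The strict inclusion follows with Proposition~\ref{pro_incl}.
\end{IEEEproof}

\subsection{An Infinite Sequence of Unconditional Inequalities}

The separation can also be seen on inequalities that come from a single projection.
Fix $e$ as in Theorem~\ref{thm_main}, and let $M_0=\{1,\dots,m_0\}$.

\begin{cor}
\label{cor_seq}
There are positive integers $\kappa_1,\kappa_2,\dots$ such that each inequality
\begin{equation}
\label{eq:seq}
h(M_0)+\kappa_s\,\delta_e(h)-2^s\,h(X^\tau|X)\geq0,\qquad s\geq1,
\end{equation}
follows from Shannon-type inequalities and the equalities of one simple scheme.
For any $n>m\geq m_0$, only finitely many of them hold on $\sigma_n^\infty(\bH_M)$.
\end{cor}

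\begin{IEEEproof}
Fix $s$, and consider the compact set
\[
Q=\{h\in\bH_{M_0}:h(M_0)=1,\ 2^sq_e(h)\geq1\}.
\]
By part 1 of Theorem~\ref{thm_main}, every zero of $\delta_e$ in $Q$ is excluded by the projection of some simple scheme.
These projections are closed, so finitely many schemes exclude all the zeros.
Run them one after another, and let $P$ be the projection of the resulting scheme.
Then $\delta_e\geq\varepsilon$ on $P\cap Q$ for some $\varepsilon>0$.
Since $q_e(h)\leq h(M_0)$, inequality (\ref{eq:seq}) holds on $P$ with $\kappa_s=\lceil2^s/\varepsilon\rceil$.

The vector in part 2 of Theorem~\ref{thm_main} violates (\ref{eq:seq}) as soon as $2^s>h(M_0)$.
\end{IEEEproof}

\section{Discussion and Future Work}
\label{sec_dis}

For $m\geq m_0$, Proposition~\ref{pro_incl} and Theorem~\ref{thm_main} show that the chain of cones $\sigma_n^\infty(\bH_M)$ decreases strictly for infinitely many $n$.
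The inequalities (\ref{eq:seq}) involve only $m_0$ variables, while $m$ is arbitrary.
So it does not help to store intermediate inequalities in a larger fixed number of variables.

The argument also applies to the common information method for linear rank inequalities \cite{DFZ09}.
There a step $(K,I)$ adds an element $v$ with $v\leq K$, $v\leq I$ and $h(v)=h(K;I)$.
If $\sigma_n$ and the certificates are defined with these steps and with $\mu=0$, Lemmas~\ref{lem_sound} and~\ref{lem_complete} keep their proofs.
Parts 1 and 2 of Theorem~\ref{thm_main} then follow again, possibly with another index $e$.
Thus common information, iterated with a bounded number of variables, misses inequalities that hold for all random variables.

The construction in Lemma~\ref{lem_complete} uses only the dimension formula, so it also works in any projective plane.
Hence the ten-point non-Desargues matroid is extendable.
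By Desargues' theorem for almost entropic polymatroids \cite[Theorem 18 and Remark 19]{Yas25}, it lies outside $cl(\Hent)$.
So for $m\geq10$ neither limit equals $cl(\Hent)$, which is the comparison raised in \cite{XWS08}.

Two problems remain open.
First, our $m_0$ comes from Higman's embedding and the recursion theorem, and is presumably very large.
We do not know whether the limits differ for $m=4$.
Second, the general copy lemma copies several variables jointly and keeps them as separate elements.
Imitating such a step can enlarge the vector space, so the set $\mathcal{F}$ in Lemma~\ref{lem_complete} need no longer be finite.
Whether a bounded number of variables suffices for that lemma is not decided by our proof.

\end{document}
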